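\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\nat}{\mathbb N}
\newcommand{\integer}{\mathbb Z}
\newcommand{\real}{\mathbb R}
\newcommand{\prob}{\mathbf{Pr}}
\newcommand{\esp}{\mathbf E}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\life}{\mathit{life}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\pl}{\mathsf p}
\newcommand{\mk}{\mathbf m}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\title{Divergence of Infinite Probabilistic Models:\\
a Characterization and Exact Degrees of Undecidability}
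\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence is a property of infinite Markov chains under which reachability
probabilities can be approximated to any precision. It is due to Finkel, Haddad
and Ye, who also proved it undecidable for Petri nets whose weights are
polynomials in the marking. Here we sharpen both results. We show that an
effective Markov chain, restricted to its reachable states, is divergent if and
only if its reachability probabilities are computable and almost every path that
visits the target infinitely often stays in a finite set. For an absorbing
target, divergence is thus necessary as well as sufficient for approximability.
Then we prove that divergence is undecidable for \emph{constant} weights, even on
one fixed Petri net: it is $\Pi^0_2$-complete for an upward closed target and
$\Sigma^0_3$-complete for a single target marking. With polynomial weights and an
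upward closed target it is $\Sigma^0_3$-complete, already for degree one and two
unbounded places.
\end{abstract}

\section{Introduction}

\noindent{\bf Probabilistic models.}
A Petri net becomes a Markov chain when its transitions receive weights and an
enabled transition is drawn in proportion to its weight. Such a probabilistic
Petri net (pPN) is \emph{static} when the weights are constants, and
\emph{polynomial} when they are polynomials in the marking. Dynamic weights add
considerable power: they can make a zero test more and more reliable during a run,
as is well known for chemical reaction networks~\cite{SCWB08}. In a static net,
every enabled transition keeps a probability bounded away from zero.

\head{Computing the reachability probability.}
Generic algorithms for computing a reachability probability up to an arbitrary
precision (the CRP problem) rest on semantic properties of the chain. The best
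known is \emph{decisiveness}, introduced by Abdulla, Ben Henda and
Mayr~\cite{ABM07}: almost surely, one reaches the target or a state from which it
is unreachable. It has since been combined with importance sampling~\cite{BBH24},
applied to infinitely branching well-structured systems~\cite{FFFY26} and made
quantitative~\cite{FFY26}. Its decidability is studied in~\cite{FHY23a,FHYJF25}.
Finkel, Haddad and Ye~\cite{FHY23b} proposed a second property,
\emph{divergence}. They showed that it suffices for solving the CRP problem, that
it is decidable for polynomial random walks, and that it is undecidable for random
walks with computable weights and for polynomial pPNs with an upward closed target.

\head{Two limits of the known results.}
First, divergence is only known as a sufficient condition. It asks for two
auxiliary computable functions, and it is not clear from the definition which
chains admit them.

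Second, the undecidability proof for pPNs in~\cite{FHY23b} depends on dynamic
weights: it uses polynomials of degree four, with five unbounded places. It gives
$\Pi^0_1$-hardness, whereas a direct reading of the definition only puts the
problem in $\Sigma^0_4$. We know of no later work that treats static nets or
narrows this gap.

\head{Our contributions.}
\begin{itemize}
\item We characterize divergence for effective chains whose states are all
reachable from the initial one (Theorem~\ref{th:char}). When the target is
absorbing, such a chain is divergent exactly when its CRP problem is solvable
(Corollary~\ref{cor:abs}).
\item We prove that divergence is undecidable for \emph{static} pPNs, even when
the net and the target are fixed and only the weights vary
(Theorem~\ref{th:static}).
\item We determine the exact degree of the problem in the four cases below
(Theorems~\ref{th:poly} and~\ref{th:static}), and for random walks with computable
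weights (Theorem~\ref{th:rw}). The lower left entry is the problem
of~\cite{FHY23b}. Its hardness needs only degree one and two unbounded places.
\end{itemize}
\begin{center}
\begin{tabular}{lcc}
\toprule
 & upward closed target & single target marking\\
\midrule
static pPN & $\Pi^0_2$-complete & $\Sigma^0_3$-complete\\
polynomial pPN & $\Sigma^0_3$-complete & $\Sigma^0_3$-complete\\
\bottomrule
\end{tabular}
\end{center}

\head{Related techniques.}
A weak simulation of counter machines shows that almost-sure reachability of an
upward closed set is undecidable for static probabilistic VASS~\cite{ABM07}. We
need a simulation that stays correct forever with probability close to one, and
that recovers from arbitrary markings. It combines computation by piecewise
constant derivatives~\cite{AMP95} with the dual-rail representation of signed
numbers used in reaction networks~\cite{CDRS21}. Gamarnik~\cite{Gam02} simulates
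counter machines by walks whose steps depend on which coordinates vanish; those
walks have the exact zero tests that Petri nets lack. For general probabilistic
programs, almost-sure termination is $\Pi^0_2$-complete~\cite{KK15}.

\head{Organisation.}
Section~\ref{sec:mc} contains the characterization and the upper bounds.
Sections~\ref{sec:rw} and~\ref{sec:pn} give the lower bounds for random walks and
for pPNs. Section~\ref{sec:concl} lists some open questions. The probabilistic
estimates for static nets are proved in the Appendix.

\section{Divergence of Markov chains}\label{sec:mc}

\subsection{Markov chains: definitions and properties}

\noindent{\bf Notations.}
A Markov chain $\mathcal M=(S,p)$ has a countable set of states $S$ and a
transition matrix $p$, whose $n$th power is $p^{(n)}$. A function
$f:S\to\real$ is \emph{computable} if some algorithm, given $s\in S$ and
$k\in\nat$, returns a rational within $2^{-k}$ of $f(s)$. The chain is
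\emph{effective} if every state has a finite, computable set of successors and
$p$ is computable.

Throughout, $\mathcal M$ is effective, the target $A\subseteq S$ has decidable
membership, and \emph{every state is reachable from the initial state $s_0$}.
The last convention is the one used for Petri nets in~\cite{FHY23b}. We write
$X_0X_1\ldots$ for the random path, $\prob_s$ for its law from $s$, and $\F$, $\G$
for ``eventually'' and ``always''. We set
\[h(s)=\prob_s(\F A).\]
Enumerating finite paths approximates $h(s)$ from below. The CRP problem is
solvable for $(\mathcal M,s_0,A)$ precisely when $h(s_0)$ is a computable real. The
target is \emph{absorbing} if $p(s,s)=1$ for all $s\in A$.

\begin{definition}[Divergence~\cite{FHY23b}]
$\mathcal M$ is \emph{divergent} w.r.t.\ $s_0$ and $A$ if there are computable
functions $f_0,f_1:S\to\real_{\geq0}$, called \emph{witnesses}, such that:
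\begin{itemize}
\item[(D1)] $\prob_{s_0}(\F\{f_0\leq\theta\})\leq\theta$ for all $0<\theta<1$;
\item[(D2)] $h\leq f_1$;
\item[(D3)] $\{s\mid \min(f_0(s),f_1(s))\geq\theta\}$ is finite for all
$0<\theta<1$.
\end{itemize}
\end{definition}

Let $\Inf$ be the event that the path contains infinitely many distinct states.
Let $B_n$ be the set of states from which at most $n$ states are reachable. It is
decidable and closed under successors. Put $B=\bigcup_nB_n$ and
\[\varepsilon_n=\sum_{s\notin B_n}p^{(n)}(s_0,s)\,h(s).\]

\begin{lemma}\label{lem:eps}
The events $\Inf$ and $\G\neg B$ differ by a null set, and $\varepsilon_n$
decreases to $\prob_{s_0}(\G\F A\wedge\Inf)$.
\end{lemma}
\begin{proof}
A path that enters $B$ is not in $\Inf$. A path outside $\Inf$ visits some state
$s$ infinitely often. Almost surely it then visits every state reachable from $s$,
so $s\in B$. Next, $\varepsilon_n$ is the probability that $X_n\notin B_n$ and
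$X_t\in A$ for some $t\geq n$. These events decrease to
$\G\F A\wedge\G\neg B$.
\end{proof}

\subsection{A characterization of divergent Markov chains}

In the next theorem, the computation of $h$ from witnesses is the algorithm
of~\cite{FHY23b}, run from an arbitrary state. The main point is the converse.

\begin{theorem}\label{th:char}
Let $\mathcal M$ be effective, with all states reachable from $s_0$, and let $A$
be decidable. Then $\mathcal M$ is divergent w.r.t.\ $s_0$ and $A$ if and only if
$h$ is computable and $\prob_{s_0}(\G\F A\wedge\Inf)=0$. In that case, programs for
witnesses and a program for $h$ can be computed from each other.
\end{theorem}
\begin{proof}
$\bullet$ Let $f_0,f_1$ be witnesses and $0<\theta<1$. By (D3), a path in $\Inf$
meets a state with $f_0<\theta$ or a state with $f_1<\theta$. The first event has
probability at most $\theta$ by (D1). By (D2) and the strong Markov property, the
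second one occurs together with $\G\F A$ with probability at most $\theta$. So
$\prob_{s_0}(\G\F A\wedge\Inf)\leq2\theta$ for every $\theta$.

To compute $h(s)$, find a path from $s_0$ to $s$ and a positive rational $r$ below
its probability. Then $\prob_s(\F\{f_0\leq\theta\})\leq\theta/r$. Explore the chain
from $s$, approximating $\min(f_0,f_1)$ within $\theta/4$. Stop at the states of $A$
and at those where the approximation is at most $3\theta/4$. Every expanded state
has $\min(f_0,f_1)\geq\theta/2$, so the exploration is finite. Every stopping state
outside $A$ has $f_0\leq\theta$ or $f_1\leq\theta$. Hence the probability of
stopping in $A$, which is computable in this finite chain, is within
$\theta/r+\theta$ of $h(s)$.

\smallskip\noindent
$\bullet$ Conversely, assume the two conditions. The sequence $(\varepsilon_n)$ is
computable and tends to $0$. So we can compute $n_1<n_2<\cdots$ with
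$\varepsilon_{n_k}\leq2^{-2k-1}$. Let $S_0=\emptyset$. For $k\geq1$, let $S_k$
consist of the states reachable in at most $n_k$ steps, together with everything
reachable from those of them that lie in $B_{n_k}$. These finite sets are
computable and increase to $S$.

A path can only be outside $S_k$ after time $n_k$, and only if
$X_{n_k}\notin B_{n_k}$. The strong Markov property gives
$\prob_s(\F\{h\geq2^{-k}\})\leq2^kh(s)$ for every $s$. Thus, for $k\geq1$,
\begin{equation}\label{eq:tail}
\prob_{s_0}\bigl(\F\{s\notin S_k\mid h(s)\geq2^{-k}\}\bigr)
\leq2^k\varepsilon_{n_k}\leq2^{-k-1}.
\end{equation}
Given $s$, compute the largest $k$ with $s\notin S_k$. An approximation of $h(s)$
certifies one of the inequalities $h(s)\leq2^{1-k}$ and $h(s)\geq2^{-k}$. Define
$(f_0(s),f_1(s))$ as $(1,2^{1-k})$ in the first case and as $(2^{-k},1)$ in the
second.

Condition (D2) is clear. Condition (D3) holds because $\min(f_0,f_1)\leq2^{1-k}$
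outside $S_k$. For (D1), let $j\geq1$ be least with $2^{-j}\leq\theta$. A state
with $f_0\leq\theta$ belongs to the set in~\eqref{eq:tail} for some $k\geq j$, and
$\sum_{k\geq j}2^{-k-1}\leq\theta$.
\end{proof}

\begin{corollary}\label{cor:abs}
If moreover $A$ is absorbing, the following are equivalent: $\mathcal M$ is
divergent w.r.t.\ $s_0$ and $A$; the function $h$ is computable; the real $h(s_0)$
is computable.
\end{corollary}
\begin{proof}
No path satisfies $\G\F A\wedge\Inf$, so it remains to compute $h(s)$ from
$h(s_0)$. Find $n$ with $p^{(n)}(s_0,s)>0$. As $A$ is absorbing,
$h(s_0)=\sum_{s'}p^{(n)}(s_0,s')h(s')$. Approximating the other terms of this
finite sum from below approximates $h(s)$ from above.
\end{proof}

\head{Decisiveness vs.\ divergence.}
Making $A$ absorbing, and discarding the states that become unreachable, does not
change $h(s_0)$. After this operation, divergence covers every effective chain
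handled by any CRP algorithm. This includes the decisive chains in which
reachability of $A$ is decidable.

Without this operation, Theorem~\ref{th:char} explains the complementarity
observed in~\cite{FHY23b}. Let $\mathcal M$ be infinite and irreducible and let
$A$ be finite and nonempty. Then $\Inf$ holds almost surely. If $\mathcal M$ is
recurrent, it is decisive and not divergent. If it is transient, it fails to be
decisive from some state, and it is divergent exactly when $h$ is computable.

\subsection{Upper bounds}

We use the arithmetical hierarchy and many-one reductions. Let $\Dom_e$ be the set
of inputs on which the $e$th program halts. The set $\{e\mid\Dom_e=\nat\}$ is
$\Pi^0_2$-complete, and $\{e\mid\Dom_e\text{ is decidable}\}$ is
$\Sigma^0_3$-complete~\cite[Chapter~IV]{Soa87}.

\begin{proposition}\label{prop:upper}
Divergence of effective chains is a $\Sigma^0_3$ property. It is a $\Pi^0_2$
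property on every class for which some algorithm returns a program for $h$
whenever its input is divergent.
\end{proposition}
\begin{proof}
Let $E$ be a program. The set $S$ is recursively enumerable. For rational $r$,
``$h(s)\leq r$'' is $\Pi^0_1$ and ``$h(s)\geq r$'' is $\Pi^0_2$. So ``$E$ halts on
all of $S\times\nat$ and computes $h$'' is $\Pi^0_2$. For such an $E$, the condition
$\inf_n\varepsilon_n=0$ says that for every $k$ there is an $n$ such that the
$2^{-k}$-approximation of $\varepsilon_n$ obtained from $E$ is at most $2^{1-k}$.
This is also $\Pi^0_2$. By Theorem~\ref{th:char} and Lemma~\ref{lem:eps},
divergence means that some $E$ passes both tests. Under the additional hypothesis,
it means that the algorithm halts and that its output passes them.
\end{proof}

\section{Divergence of random walks}\label{sec:rw}

A random walk on $\nat$ moves from $n>0$ to $n-1$ or $n+1$ in proportion to
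positive weights $W(n,n-1)$ and $W(n,n+1)$, and from $0$ to $1$. This simple model
already shows where the third quantifier comes from.

\begin{theorem}\label{th:rw}
For random walks whose rational weights are given by programs, divergence w.r.t.\
$1$ and $\{0\}$ is $\Sigma^0_3$-complete.
\end{theorem}
\begin{proof}
Membership is Proposition~\ref{prop:upper}. Enumerate $\Dom_e$ without repetition,
with at most one element at each step $n\geq1$. Put $r_n=2^{-n}+4^{-j}$ if $j$
appears at step $n$, and $r_n=2^{-n}$ otherwise. Then
$R=\sum_{n\geq0}r_n=2+\sum_{j\in\Dom_e}4^{-j}$. Take $W(n,n-1)=r_n$ and
$W(n,n+1)=r_{n-1}$. By the classical formula for birth and death
chains~\cite{Nor97}, the walk is transient and $h(i)=1-R^{-1}\sum_{n<i}r_n$. By
Theorem~\ref{th:char}, it is divergent if and only if $R$ is computable, that is,
if and only if $\Dom_e$ is decidable.
\end{proof}

\section{Divergence of probabilistic Petri nets}\label{sec:pn}

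A pPN is a Petri net with an initial marking $\mk_0$ and positive rational weights
$W(t,\mk)$. It is static if each $W(t,\cdot)$ is constant, and polynomial if each
$W(t,\cdot)$ is a polynomial with nonnegative coefficients and a positive constant
term. The states of its Markov chain are the reachable markings. An enabled
transition fires with probability proportional to its weight, and a dead marking
is absorbing. A transition \emph{reads} a place if it takes a token from it and
puts it back. Upward closed sets are given by their minimal elements.

\subsection{Simulating counter machines}

It is convenient to present counter machines as deterministic walks, as
in~\cite{Gam02}. Let $[\varphi]\in\{0,1\}$ be the truth value of $\varphi$, and let
$\sigma(x)=([x_j>0])_{j\leq k}$ for $x\in\real^k$.

\begin{definition}
A \emph{vector machine} $V$ of dimension $k$ is a map
$\Delta:\{0,1\}^k\to\integer^k$ with $\Delta_j(\sigma)\geq-\sigma_j$. The successor
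of a configuration $c\in\nat^k$ is $c+\Delta(\sigma(c))$, and $c$ is \emph{final}
if $\Delta(\sigma(c))=0$. We write $H_V$ for the set of configurations that lead to
a final one.
\end{definition}

A faulty simulation may produce any configuration, so we have to control all of
$H_V$. Results of the following kind go back to Shepherdson~\cite{She65}.

\begin{lemma}\label{lem:machine}
There are an integer $k$ and a computable sequence $(V_e)$ of vector machines of
dimension $k$, with $\Delta(1,\ldots,1)=0$, such that $H_{V_e}=\nat^k$ if and only
if $\Dom_e=\nat$, and $H_{V_e}$ is decidable if and only if $\Dom_e$ is.
\end{lemma}
\begin{proof}
Consider counter programs built from additions of natural constants, sequencing,
and loops ``while $r>0$ do ($r\leftarrow r-1$; $P$)'' in which $P$ does not modify
$r$. They express the LOOP programs, hence all primitive recursive
functions~\cite{MR67}. By structural induction, they terminate when started at any
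instruction with any counter values.

Take such a program which clears its auxiliary counters, adds $e$ to one of them,
increments a counter $t$, and sets a flag if and only if the $e$th program halts on
the value of a counter $n$ within $t$ steps. It restores $n$ before it ends. Let
$\mathcal C_e$ repeat this program until the flag is set. Only one constant of
$\mathcal C_e$ depends on $e$. From its first instruction, $\mathcal C_e$ halts if
and only if $n\in\Dom_e$. From anywhere else, it halts or comes to its first
instruction. So its set of halting configurations has the two required properties.

Insert dummy instructions so that no instruction is its own successor, and add one
counter per instruction. If exactly one of these counters is positive and its
instruction is not {\bf halt}, then $\Delta$ executes this instruction and moves
one unit to the counter of the next one. Otherwise $\Delta=0$. If the instruction
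counters do not sum to $1$, the configuration is final after at most one step. All
other configurations behave as in $\mathcal C_e$.
\end{proof}

\begin{definition}
A chain with an absorbing target $A$ \emph{simulates} $V$ if there are uniformly
decidable sets $G_K\subseteq S\setminus A$ $(K\geq1)$, a computable map
$\gamma:\bigcup_KG_K\to\nat^k$ and a constant $C$ such that, for all large $K$:
\begin{itemize}
\item[(S1)] $|h(s)-[\gamma(s)\in H_V]|\leq C/K$ for all $s\in G_K$;
\item[(S2)] $\gamma(G_K)=\nat^k$;
\item[(S3)] $\prob_{s_0}(\F(A\cup G_K))=1$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:transfer}
If a chain simulates $V$, then $h(s_0)=1$ if and only if $H_V=\nat^k$, and the
chain is divergent w.r.t.\ $s_0$ and $A$ if and only if $H_V$ is decidable.
\end{lemma}
\begin{proof}
Let $h_K$ be the probability that the first state met in $A\cup G_K$ lies in
$A\cup\gamma^{-1}(H_V)$. By (S1) and (S3), $|h(s_0)-h_K|\leq C/K$. If $H_V=\nat^k$,
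then $h_K=1$ and so $h(s_0)=1$. Otherwise (S1) and (S2) give a reachable state with
$h<1$, and $h(s_0)<1$ because $A$ is absorbing.

If $H_V$ is decidable, path enumeration approximates both $h_K$ and $1-h_K$ from
below, so $h(s_0)$ is computable. If $h$ is computable, fix a large $K\geq3C$. To
decide whether $c\in H_V$, search for $s\in G_K$ with $\gamma(s)=c$, and determine
whether $h(s)\geq2/3$ or $h(s)\leq1/3$. We conclude by Corollary~\ref{cor:abs}.
\end{proof}

\subsection{Polynomial weights}

We use Minsky's coding by prime powers~\cite{Min67} and summable error
probabilities as in~\cite{SCWB08}. The code itself grows fast enough to make the
tests reliable, so no third unbounded place is needed.

\begin{theorem}\label{th:poly}
Divergence of polynomial pPNs w.r.t.\ an upward closed set is
$\Sigma^0_3$-complete. This holds even for weights of degree at most one and nets
in which all places but two contain at most one token.
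\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper} and Lemmas~\ref{lem:machine}
and~\ref{lem:transfer}, it suffices to build a net that simulates $V=V_e$. Let
$\pi_1,\ldots,\pi_k$ be distinct primes with product $Q$. For $n\geq1$, let
$\gamma(n)$ be the vector of their exponents in $n$. For $0\leq r<Q$, let
$\sigma^r=([\pi_j\text{ divides }r])_j$ and
\[\alpha_r=Q(2Q+1)\prod_j\pi_j^{\Delta_j(\sigma^r)}.\]
Both $\alpha_r$ and $\alpha_rr/Q$ are integers. If $n\equiv r\pmod Q$, then
$n'=\alpha_rn/Q$ is an integer, $n'\geq2n$, and $\gamma(n')$ is the successor of
$\gamma(n)$.

The net has two places $X,Y$ and one control token, initially in $\mathit{init}$.
There, two transitions of weight $1$ respectively add a token to $X$ and move
control to $d_0$. The net then runs the following tests.
\begin{itemize}
\item[$d_r$:] If $X>0$, decrement $X$, add $[r=Q-1]$ to $Y$ and go to
$d_{(r+1)\bmod Q}$. Else, if $\Delta(\sigma^r)=0$, go to $\mathit{halt}$; if not,
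add $\alpha_rr/Q$ to $X$ and go to $u_r$.
\item[$u_r$:] If $Y>0$, decrement $Y$, add $\alpha_r$ to $X$ and go to $u_r$. Else
go to $d_0$.
\end{itemize}
A test uses two control places $q,q'$ and is entered at $q$. From each of them, the
positive branch has weight $1+X+Y$. A transition of weight $1$ leads from $q$ to
$q'$, and the else branch leaves $q'$ with weight $1$. An \emph{error} consists in
taking the else branch while the tested place is marked. Its probability is
$(2+X+Y)^{-2}\leq1/9$. The target is $\{\mk\mid\mk(\mathit{halt})\geq1\}$, whose
reachable markings are dead.

Call \emph{pass} a maximal series of tests $d_r$, or of tests $u_r$. A pass that
starts with $X+Y=s$ has at most $s$ tests of a marked place, and $X+Y\geq s/Q-1$
throughout. Its error probabilities therefore sum to at most $Q^2/(s+1)$.

Write $\langle n\rangle$ for the marking $d_0+nX$. For $n\geq1$, the error-free run
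from $\langle n\rangle$ halts if $\gamma(n)$ is final, and otherwise reaches
$\langle n'\rangle$ in two passes. Since $n'\geq2n$, the error probabilities along
the whole run sum to at most $4Q^3/n$. This gives (S1) for
$G_K=\{\langle n\rangle\mid n\geq K\}$. Multiplying $n$ by powers of $2Q+1$ gives
(S2).

From the entry of any test, the error-free run halts or reaches some
$\langle n\rangle$ within two passes. From $\langle0\rangle$ it halts, because
$\Delta(1,\ldots,1)=0$. So its error probabilities have a uniformly bounded sum,
and the probability of making no further error is bounded away from $0$. Hence
there are almost surely finitely many errors. After the last one, the run halts or
visits markings $\langle n\rangle$ with unbounded $n$. This proves (S3).
\end{proof}

\subsection{Constant weights}

\begin{theorem}\label{th:static}
Divergence of static pPNs is $\Pi^0_2$-complete w.r.t.\ an upward closed set, and
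$\Sigma^0_3$-complete w.r.t.\ a single marking. Both lower bounds hold for one fixed
net with a fixed initial marking and fixed targets, the input being the weights.
\end{theorem}

With constant weights, no single test can be made reliable. We therefore store the
counters as ratios of large numbers and compute with the \emph{expected} effect of
a step. We first specify this expected effect, and then realize it exactly by a net.

\head{The drift.}
Fix a vector machine $V$. We use integer vectors $z=(\ell,a,b,u,x,u',x')$, where
$x$ and $x'$ have $k$ coordinates. We number the coordinates $z_0=\ell,z_1,\ldots,z_d$,
with $d=2k+4$. The pair $(a,b)$ is a clock. Put $(a_1,b_1)=(a,b)$ and
$(a_{i+1},b_{i+1})=(b_i,-a_i)$, with indices modulo $4$. We say that $z$ is in
\emph{phase} $i$ if $a_i>0$ and $b_i\geq0$. The four phases partition the vectors
with $(a,b)\neq(0,0)$.

The \emph{drift} $v(z)$ is $0$ if $a=b=0$. In phase $i$, it is $-1$ on $a_i$ and $2$
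on $b_i$. Its other coordinates are as follows, where
$\Theta_j(x)=\Delta_j(\sigma(x))-\frac12[x_j\leq0]$.
\begin{center}\small
\begin{tabular}{cccccc}
\toprule
phase & $u$ & $x_j$ & $u'$ & $x'_j$ & $\ell$\\
\midrule
1 & $-[u>0]$ & $0$ & $[u>0]$ & $[u>0]\,\Theta_j(x)$ & $-16\,[\Delta(\sigma(x))=0]$\\
2 & $0$ & $-[x_j>0]$ & $0$ & $[x_j>0]$ & $0$\\
3 & $-\sgn u$ & $-\sgn x_j$ & $0$ & $0$ & $0$\\
4 & $8\sgn u'$ & $8\sgn x'_j$ & $-\sgn u'$ & $-\sgn x'_j$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Note that $v(z)$ depends only on the signs of $z_1,\ldots,z_d$.

Writing $t^+=\max(t,0)$, a vector with $u>0$ represents the configuration
\[\gamma(z)=(\lceil x_j/u\rceil^+)_{j\leq k}.\]
Phases 1 and 2 write the successor configuration in $(u',x')$. Phase 3 clears
$(u,x)$, and phase 4 moves the result back, multiplied by $8$. Each turn of the
clock lasts $16$ times longer than the previous one. So the random fluctuations
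grow by a factor $4$ per turn, more slowly than the unit $u$. The coordinate $\ell$
grows from turn to turn until the configuration is final, and then falls.

\head{The net.}
The net $\mathcal N_V$ has a place $\life$ and a set $P$ of $2d$ places
$\pl_i^+,\pl_i^-$ $(1\leq i\leq d)$. Its initial marking is one token in $\life$. For
an integer $\kappa\geq1$ chosen below, a marking $\mk$ represents the vector
\[z_0=\kappa\,\mk(\life),\qquad z_i=\kappa\,(\mk(\pl_i^+)-\mk(\pl_i^-)).\]
Its \emph{support} is the set of marked places of $P$. A support, or a marking, is
\emph{clean} if no pair $\pl_i^+,\pl_i^-$ is marked together. A clean support
determines the signs of $z_1,\ldots,z_d$, and hence $v(z)$. The transitions are the
following.
\begin{itemize}
\item For $\pl\in P$, $\mathit{lose}_\pl$ removes a token from $\pl$, and
$\mathit{copy}_\pl$ reads $\pl$ and $\life$ and adds a token to $\pl$. Both have
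weight $1$.
\item For $J\subseteq P$ and $0\leq i\leq d$, $\mathit{move}^\pm_{J,i}$ reads the
places of $J\cup\{\life\}$. If $i\geq1$, it adds a token to $\pl_i^\pm$. If $i=0$, it
changes the marking of $\life$ by $\pm1$. Its weight is $1\pm\beta_{J,i}/\kappa$.
\item For $1\leq i\leq d$, $\mathit{cancel}_i$ removes a token from each of
$\pl_i^+$ and $\pl_i^-$. Its weight is three times the total weight of the
transitions in the two previous items.
\end{itemize}
When $\life$ is marked, the total weight $W(I)$ of the enabled transitions depends
only on the support $I$, and not on $\beta$ or $\kappa$. By induction on
$I\subseteq P$, define rationals $\beta_{I,i}$ by
\begin{equation}\label{eq:moebius}
\frac{2}{W(I)}\sum_{J\subseteq I}\beta_{J,i}=
\begin{cases}
\text{the value of $v_i$ determined by $I$}&\text{if $I$ is clean,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Then choose $\kappa\geq2\max|\beta_{J,i}|$, so that all weights are at least $1/2$.
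The weights are computable from $V$, and the underlying net depends only on $k$.

Once $\life$ is empty, only $\mathit{lose}$ and $\mathit{cancel}$ transitions can
fire, and the net reaches the empty marking $\mathbf 0$, which is dead. For the
analysis we use the \emph{free} process, in which $\life$ may become negative and
never disables a transition. It agrees with the net until $\life$ is first emptied.
Start it in a clean marking. Let $Z_0,Z_1,\ldots$ be the vectors represented at the
successive times at which the marking is clean, and let $L_n$ be the number of
firings between $Z_{n-1}$ and $Z_n$. Let $\mathbf e_i$ be the $i$th unit vector.

\begin{lemma}\label{lem:walk}
$(Z_n)$ is a Markov chain on $\kappa\integer^{d+1}$. There is a constant $C$ such
that, from every state $z$, we have $\esp(Z_1-Z_0)=v(z)$ and $\esp(L_1^2)\leq C$, and
each of the steps $\pm\kappa\mathbf e_i$ has probability at least $1/C$.
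\end{lemma}
\begin{proof}
A clean marking is determined by its vector. The quantity
$\sum_i\min(\mk(\pl_i^+),\mk(\pl_i^-))$ increases by at most $1$ per firing. When it
is positive, it decreases with probability at least $3/4$. So $L_1-1$ is
stochastically dominated by the passage time from $1$ to $0$ of a simple random
walk with downward probability $3/4$. This time has a finite second moment.

The expected effects of $\mathit{lose}_\pl$ and $\mathit{copy}_\pl$ on $z$ are
opposite, and $\mathit{cancel}_i$ does not change $z$. By~\eqref{eq:moebius}, the
first firing has expected effect $v(z)$, and every firing from a marking that is not
clean has expected effect $0$. The increments are bounded and $\esp(L_1)<\infty$, so
optional stopping gives $\esp(Z_1-Z_0)=v(z)$. Finally, the step
$\pm\kappa\mathbf e_i$ is obtained by firing $\mathit{move}^\pm_{\emptyset,i}$,
followed by $\mathit{cancel}_i$ if needed.
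\end{proof}

The Appendix derives the next proposition from these three properties. The last of
them serves for (S3): the fluctuations themselves turn an arbitrary marking into an
accurate code of some configuration.

\begin{proposition}\label{prop:sim}
The net $\mathcal N_V$ with target $\{\mathbf 0\}$ simulates $V$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:static}]
$\bullet$ For a single marking, membership is Proposition~\ref{prop:upper}. By
Proposition~\ref{prop:sim} and Lemmas~\ref{lem:machine} and~\ref{lem:transfer},
$\mathcal N_{V_e}$ is divergent w.r.t.\ $\{\mathbf 0\}$ if and only if $\Dom_e$ is
decidable.

\smallskip\noindent
$\bullet$ Let $A$ be upward closed. We recall from~\cite{ABM07} why a program for
$h$ can be computed. The markings that can reach $A$ form an upward closed set with
a computable finite basis. From each of them, $A$ is reached by a sequence of
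bounded length, whose probability is bounded away from $0$ since the weights are
constant. So almost every path reaches $A$ or leaves this set, and path enumeration
approximates both $h$ and $1-h$ from below. Proposition~\ref{prop:upper} now gives
membership in $\Pi^0_2$.

For hardness, take $\mathcal N_{V_e}$ and $A=\{\mk\mid\mk(\life)\geq1\}$. A path
either reaches $\mathbf 0$ or stays in $A$. Every marking of $A$ can reach
infinitely many markings. By Lemma~\ref{lem:eps},
\[\prob_{\mk_0}(\G\F A\wedge\Inf)=1-\prob_{\mk_0}(\F\{\mathbf 0\}).\]
By Theorem~\ref{th:char}, the net is divergent w.r.t.\ $A$ if and only if it reaches
$\mathbf 0$ almost surely. By Lemmas~\ref{lem:machine} and~\ref{lem:transfer}, this
means that $\Dom_e=\nat$. All the $V_e$ have the same dimension, so only the weights
depend on $e$.
\end{proof}

\begin{corollary}\label{cor:synth}
No algorithm computes witnesses for all static pPNs that are divergent w.r.t.\ a
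given single marking, even if it may behave arbitrarily on the other inputs. For
static pPNs and upward closed targets, such an algorithm exists.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:char}, computing witnesses amounts to computing a program for
$h$. We have just done so for upward closed targets. For single markings,
Proposition~\ref{prop:upper} would put a $\Sigma^0_3$-complete problem in $\Pi^0_2$.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

For effective chains restricted to their reachable states, divergence splits into a
qualitative condition on paths and the computability of the reachability
probabilities. In static Petri nets, the first condition accounts for
$\Pi^0_2$-completeness with upward closed targets, and the second for
$\Sigma^0_3$-completeness with a single target marking. Corollary~\ref{cor:synth}
also limits the search for witnesses proposed in~\cite{FHY23b}: for single markings,
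any method must be incomplete.

Our fixed net contains a universal machine, and we have not tried to make it small.
It would be interesting to know how many unbounded places each of the two degrees
requires with constant weights, and which structural subclasses of nets have a
decidable divergence problem.

\section{Appendix}

We prove Proposition~\ref{prop:sim}, working with the free walk $(Z_n)$. Norms are
maximum norms. Constants, including those in $O(\cdot)$, depend only on $V$ unless
stated otherwise. In particular they never depend on the starting state. We put
\[
D=1+\max_\sigma\|\Delta(\sigma)\|,\qquad
\rho=\max(|b|,|u'|,\|x'\|),
\]
\[
\Phi=8D(|u|+|u'|)+\max_j(|x_j|+|x'_j|).
\]
Thus $\Phi$ measures the size of the data, and $\rho$ measures the coordinates that
would vanish at the start of a turn if there were no fluctuations.

\subsection{Fluctuations}

By Lemma~\ref{lem:walk}, $M_t=Z_t-Z_0-\sum_{s<t}v(Z_s)$ is a martingale whose
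increments have bounded conditional second moments.

\begin{lemma}\label{lem:noise}
There is a constant $C$ such that the following hold.
\begin{itemize}
\item[(a)] For $n\geq1$ and $\delta>0$, with probability at least $1-Cn/\delta^2$ we
have $\|M_t\|\leq\delta$ and $\kappa L_t\leq\delta$ for all $1\leq t\leq n$.
\item[(b)] For every $\Gamma$ there is $c_\Gamma>0$ such that, for $n$ large enough
in terms of $\Gamma$ and every vector $g$ with $\|g\|\leq\Gamma/\sqrt n$, with
probability at least $c_\Gamma$ we have $\|M_t-tg\|\leq C\sqrt n$ for all $t\leq n$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Doob's maximal inequality to each coordinate of $M$, and Markov's
inequality to each $L_t^2$.

For (b), we use a standard change of measure. Let $p$ be the transition matrix of
the walk. Define $\tilde p$ by adding $\pm g_i/(2\kappa)$ to the probability of each
step $\pm\kappa\mathbf e_i$. By Lemma~\ref{lem:walk}, for large $n$ this is a
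transition matrix with $\tilde p\leq2p$. Its drift is $v+g$, and its second moments
are bounded independently of $\Gamma$. By Doob's inequality, the event $E$ in (b) has
probability at least $1/2$ under $\tilde p$, for some $C$ independent of $\Gamma$.
For every $z$,
\[
\sum_{z'}\frac{\tilde p(z,z')^2}{p(z,z')}
=1+\sum_{z'}\frac{(\tilde p(z,z')-p(z,z'))^2}{p(z,z')}=1+O(\Gamma^2/n).
\]
So the likelihood ratio of the first $n$ steps has second moment at most
$e^{O(\Gamma^2)}$ under $p$. The Cauchy--Schwarz inequality gives
$1/4\leq\prob(E)\,e^{O(\Gamma^2)}$.
\end{proof}

\subsection{Stages and rounds}

From a state in phase $i$, \emph{stage $i$} is the part of the walk up to the first
time at which $a_i\leq0$. A \emph{round} consists of stages $1,2,3,4$ in succession.
Let $\mathrm{cl}_T(y)=\max(-T,\min(T,y))$. The \emph{ideal operations} of duration $T$
are:
\begin{enumerate}
\item with $s=\mathrm{cl}_T(u^+)$, subtract $s$ from $u$, add $s$ to $u'$ and add
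$s\zeta$ to $x'$, for some vector $\zeta$ with $\|\zeta\|\leq D$;
\item move $\mathrm{cl}_T(x_j^+)$ from $x_j$ to $x'_j$, for each $j$;
\item subtract $\mathrm{cl}_T(y)$ from each coordinate $y$ of $(u,x)$;
\item subtract $\mathrm{cl}_T(y')$ from each coordinate $y'$ of $(u',x')$, and add
eight times this amount to the corresponding coordinate of $(u,x)$.
\end{enumerate}
They multiply $\Phi$ by at most $9/8$, $1$, $1$ and $8$ respectively.

\begin{lemma}\label{lem:stage}
There is a constant $C$ with the following property. Let $Z_0$ be in phase $i$, let
$T=a_i$ and let $1\leq\delta\leq T/C$. Suppose that $g=0$, or that $i=4$,
$\|g\|\leq1$ and $g$ vanishes outside $(u,x)$. If $\|M_t-tg\|\leq\delta$ for all
$t\leq2T$, then stage $i$ lasts $T+O(\delta)$ steps and ends in phase $i+1$.
Moreover, up to errors $O(\delta)$:
\begin{itemize}
\item the final value of $(a_{i+1},b_{i+1})$ is $(2T+b_i,0)$, where $b_i$ is the
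initial value;
\item $(u,x,u',x')$ undergoes the $i$th ideal operation of duration $T$, followed by
the addition of $Tg$;
\item after $t$ steps of the stage, $\ell$ has changed by $0$ if $i\in\{2,3\}$ and by
$t$ if $i=4$;
\item if $i=1$ and initially $\min_j|x_j|>C\delta$, then $\zeta=\Theta(x)$, and after
$t$ steps $\ell$ has changed by $-16t\,[\Delta(\sigma(x))=0]$.
\end{itemize}
\end{lemma}
\begin{proof}
While $a_i>0$, the walk is in phase $i$ if $b_i\geq0$ and in phase $i-1$ otherwise.
The drift of $b_i$ is $2$ or $1$ accordingly. So $b_i\geq t-\delta$ at time $t$, and at
most $\delta$ steps of the stage are taken outside phase $i$. As $v$ is bounded, we
may use the formulas of phase $i$ at all steps, with a total error of at most
$\delta'=O(\delta)$. In particular $a_i$ equals $T-t+O(\delta)$ at time $t$. This gives
the duration and the claims on the clock.

Consider a coordinate $y$ being emptied. Its drift is $\phi(y)$, where $\phi(y)$ is
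$-[y>0]$ or $-\sgn y$. Define $\bar y_0=y_0$ and
$\bar y_{t+1}=\bar y_t+\phi(\bar y_t)$. Since $y_0$ is an integer, $y_0-\bar y_t$ is
$\mathrm{cl}_t(y_0^+)$ or $\mathrm{cl}_t(y_0)$ respectively. The sum
$\xi_t=\sum_{s<t}(\phi(y_s)-\phi(\bar y_s))$ is within $\delta'$ of $y_t-\bar y_t$. As
$\phi$ is nonincreasing, $\xi_t$ cannot increase when it is above $\delta'$, and cannot
decrease when it is below $-\delta'$. Hence $|\xi_t|\leq\delta'+2$, and the accumulated
drift of $y$ is the ideal one up to $O(\delta)$.

Each receiving coordinate accumulates a fixed multiple of such a drift, except $x'$
in stage $1$. There the multiplier $\zeta$ is the average of $\Theta(x)$ over the steps
with $u>0$, or its initial value if there is no such step. During that stage $x$
changes by $O(\delta)$, so its signs are constant if $\min_j|x_j|>C\delta$ with $C$
large. The claims on $\ell$ are then read from the table.
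\end{proof}

A state is \emph{ready} if it is in phase $4$ and $\max(\Phi,b_4)\leq T/5$, where
$T=a_4$. Its \emph{forecast} is $(\bar u,\bar x)=(u+8u',x+8x')$. Hats denote values at
the end of a round.

\begin{lemma}\label{lem:round}
There is a constant $C_1$ with the following property. Start in phase $1$ with $a=N$
and $b\leq N/100$, and let $C_1\leq\eta\leq N/100$. With probability at least
$1-C_1N/\eta^2$, a round is completed, it ends in phase $1$, and the following hold.
\begin{itemize}
\item[(a)] $15N\leq\hat a\leq17N$, $\hat b\leq\eta$ and $\hat\Phi\leq9\Phi+\eta$.
\item[(b)] If $\Phi\leq N$, then $\hat\Phi\leq\hat a$, $\hat\rho\leq\eta$, and stage $4$
starts in a ready state with $7N\leq T\leq9N$. Both its forecast and
$(\hat u,\hat x)$ are within $\eta$ of
\[8\,(u^++u',\ x^++x'+u^+\zeta)\qquad\text{for some $\zeta$ with $\|\zeta\|\leq D$.}\]
\item[(c)] If in addition $\min_j|x_j|>\eta$, then $\zeta=\Theta(x)$. In this case, if
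$\Delta(\sigma(x))=0$, then $\hat\ell\leq\ell-N$. Otherwise $\hat\ell\geq\ell+N$, and
$\kappa\,\mk(\life)>\ell-\eta$ after every firing of the round.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:noise}(a) with $n=32N$ and $\delta=\eta/C'$, where $C'$ is a large
constant, and take $C_1$ large in terms of $C'$. Apply Lemma~\ref{lem:stage} four
times, with $g=0$ and bound $2\delta$. Up to $O(\delta)$, the successive values of $T$
are $N$, $2N+b$, $4N+2b$ and $8N+4b$, and $\hat a=16N+8b$. So the four time windows lie
within the first $32N$ steps. The bounds on the ideal operations give (a).

If $\Phi\leq N$, then $\Phi\leq1.2N$ at the start of stages $2$, $3$ and $4$. So the
state at the start of stage $4$ is ready, and $\mathrm{cl}_T$ never truncates.
Composing the ideal operations gives (b).

In case (c), up to $O(\delta)$, $\ell$ changes by $-16N[\Delta(\sigma(x))=0]$ in stage
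$1$ and by $8N+4b$ in stage $4$. If $\Delta(\sigma(x))\neq0$, it never falls more than
$O(\delta)$ below its initial value. This also holds between two clean markings,
because $\kappa L_t\leq\delta$.
\end{proof}

The next lemma says that, with probability bounded away from $0$, the fluctuations
steer the result of a round to any prescribed point near the forecast.

\begin{lemma}\label{lem:steer}
There is a constant $C_2$ such that for every $\Gamma$ there are $T_\Gamma$ and
$c'_\Gamma>0$ with the following property. Start in a ready state with
$T\geq T_\Gamma$, and let $w$ be within $\Gamma\sqrt T$ of its forecast. With
probability at least $c'_\Gamma$, stage $4$ increases $\ell$ by at least $T/2$ and ends
in phase $1$, in a state with
\[\max(T,\Phi)\leq a\leq3T,\qquad\rho\leq C_2\sqrt T,\qquad
\|(u,x)-w\|\leq C_2\sqrt T.\]
\end{lemma}
\begin{proof}
Let $g$ be $(w-(\bar u,\bar x))/T$ on the coordinates $(u,x)$ and $0$ elsewhere. Apply
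Lemma~\ref{lem:noise}(b) with $n=2T$, and then Lemma~\ref{lem:stage}. The bound
$\delta=O(\sqrt T)$ does not depend on $\Gamma$, and $\mathrm{cl}_T$ does not truncate.
This gives the last two inequalities. The other claims follow for large $T$: the final
$a$ is $2T+b_4+O(\sqrt T)$, the final $\Phi$ is at most $8T/5+O((1+\Gamma)\sqrt T)$, and
$\ell$ increases by $T+O(\sqrt T)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}

For $u>0$, put $y_j=x_j/u$ and $\mu_j=\dist(y_j,\integer)$, and define the
\emph{tolerance}
\[\tau=\min_j\frac{u\,\mu_j}{100\,(20D+|y_j|)}.\]
Let $G_K$ be the set of clean markings whose vector is in phase $1$ and satisfies
\begin{equation}\label{eq:good}
u>0,\qquad\Phi\leq a,\qquad\rho\leq\tau,\qquad\tau^2\geq Ka,
\end{equation}
together with $\ell\geq\tau$. These sets are uniformly decidable. Their markings have
$\ell>0$, and they are reachable by means of the transitions
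$\mathit{move}^\pm_{\emptyset,i}$. Note that~\eqref{eq:good} implies
$\sqrt K\leq\tau\leq u/100\leq a/100$ and $\min_j|x_j|>\tau$.

\head{Condition (S1).}
Let $K\geq C_1^2$. From a state in phase $1$ satisfying~\eqref{eq:good}, apply
Lemma~\ref{lem:round} with $\eta=\tau$, and suppose that its conclusions hold. Let
$y^*_j=y_j^++\Theta_j(x)$. Then $(\hat u,\hat x)$ is within $9\tau$ of $8u\,(1,y^*)$. So
$\hat u\geq7.9u$ and
\[|\hat y_j-y^*_j|\leq\frac{9\tau(1+|y^*_j|)}{7.9\,u}\leq\frac{\mu_j}{50}.\]
If $y_j>0$, then $y^*_j=y_j+\Delta_j(\sigma(x))$. If $y_j<0$, then
$y^*_j=\Delta_j(\sigma(x))-1/2$. In both cases $\dist(y^*_j,\integer)\geq\mu_j$, and
$\lceil y^*_j\rceil$ is the $j$th coordinate of the successor of $\gamma(z)$. Hence
$\gamma(\hat z)$ is this successor.

Moreover $\hat\mu_j\geq0.98\mu_j$ and $20D+|\hat y_j|\leq1.1(20D+|y_j|)$, so
$\hat\tau\geq7\tau$. As $\hat a\leq17a$, the new state satisfies~\eqref{eq:good} with
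$2K$ in place of $K$. By induction, all rounds succeed with probability at least
$1-2C_1/K$, and then the whole run of $V$ is simulated correctly.

Suppose that this happens from a state of $G_K$. If $\gamma(z)\in H_V$, then from some
point on every round decreases $\ell$ by at least $1$. So $\life$ is emptied and the net
reaches $\mathbf 0$. If $\gamma(z)\notin H_V$, then $\ell\geq\tau$ is preserved, since
$\hat\ell\geq a\geq\hat a/100\geq\hat\tau$. By Lemma~\ref{lem:round}(c), $\life$ is then
never emptied. This proves (S1).

\head{Condition (S2).}
Given $c\in\nat^k$ and an integer $t\geq1$, take $u=2\kappa t$, $x_j=(c_j-1/2)u$,
$b=u'=0$, $x'=0$ and $a=\ell=\Phi$. This vector represents $c$. Both $\tau$ and $a$ are
positive and proportional to $t$, so the marking lies in $G_K$ for large $t$.

\head{Condition (S3).}
Fix $K$. We show in four steps that from every state the free walk reaches
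$G_K\cup\{\ell\leq0\}$ with probability bounded away from $0$. Each step ends at a
stopping time and succeeds with a probability whose lower bound depends only on $V$
and $K$. We use Lemma~\ref{lem:steer} for two values $\Gamma_1,\Gamma_2$, which also
depend only on $V$ and $K$. The integer $N_0$ is chosen last and is large enough for
all the lemmas to apply. We write $N$ for the value of $a$ at the start of the current
round.

\smallskip\noindent
$\bullet$ \emph{Step 1: the clock overtakes the data.}
Let $i$ be the current phase, or $i=1$ if $a=b=0$. By Lemma~\ref{lem:walk}, with
probability bounded away from $0$ the next $N_0$ steps each add $\kappa$ to $a_i$ and
change nothing else. Then follow at most four stages, until a stage $4$ ends. Use
Lemmas~\ref{lem:noise}(a) and~\ref{lem:stage} with $\delta$ a small fixed fraction of
$T$. Each stage succeeds with probability $1-O(1/T)\geq1/2$, and we arrive in phase $1$
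with $N\geq N_0$ and $b\leq N/100$.

Now apply Lemma~\ref{lem:round} repeatedly with $\eta=N/100$. The failure probabilities
are $O(1/N)$ and decrease geometrically, so they sum to at most $1/2$. A successful round
replaces $\Phi/N$ by at most $0.6\,\Phi/N+0.001$. Hence some round starts with
$\Phi\leq N$.

\smallskip\noindent
$\bullet$ \emph{Step 2: the unit becomes positive.}
Apply Lemma~\ref{lem:round} twice with $\eta=\sqrt{2C_1N}$, and stop the second round at
its ready state. This succeeds with probability at least $1/4$. The first round leaves
$|u'|\leq\eta$, so the forecast satisfies $\bar u\geq-9\eta\geq-9\sqrt{2C_1T}$. Apply
Lemma~\ref{lem:steer} with $w=(\bar u+\Gamma_1\sqrt T,\bar x)$. We obtain
$u\geq(\Gamma_1-9\sqrt{2C_1}-C_2)\sqrt T$. For a large constant $\Gamma_1$, the state
reached therefore satisfies
\begin{equation}\label{eq:unit}
u>0,\qquad\Phi\leq N,\qquad\rho\leq u/100,\qquad C_1N/(u/100)^2\leq1/4.
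\end{equation}

\smallskip\noindent
$\bullet$ \emph{Step 3: the unit outgrows the fluctuations.}
Apply Lemma~\ref{lem:round} repeatedly with $\eta=u/100$. A successful round gives
$\hat u\geq7.9u$ and $\|\hat x\|\leq8\|x\|+9Du$. It preserves~\eqref{eq:unit} and at
least halves $N/u^2$. So all these rounds succeed with probability at least $1/2$.

Each of them multiplies $\chi=20D+\|x\|/u$ by at most $1.1$, and hence multiplies
$u/(\chi\sqrt N)$ by at least $7.9/(1.1\sqrt{17})>1.7$. The forecast obeys the same bounds
as $(\hat u,\hat x)$, and $T\leq9N$. Thus, for any prescribed $R>0$, we reach a ready
state with $\bar u>0$ and
\begin{equation}\label{eq:room}
\bar u\geq R\,(1+\|\bar x\|/\bar u)\sqrt T.
\end{equation}

\smallskip\noindent
$\bullet$ \emph{Step 4: the ratios move away from the integers.}
Put $\lambda=\max(C_2,\sqrt{3K})$, $r_0=2100D\lambda+C_2$ and $r=r_0\sqrt T$. Use
$R=3(3k+4)r_0$ in Step 3. Consider
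\[\psi_j(t)=\frac{|\bar x_j|+t}{\bar u-t}\qquad(0\leq t\leq(3k+4)r).\]
By~\eqref{eq:room}, $\psi_j$ is well defined and strictly increasing, and
\[\psi_j(t)-\psi_j(0)=\frac{t\,(1+|\bar x_j|/\bar u)}{\bar u-t}\leq\frac12.\]
For $1\leq m\leq k+1$, obtain $w_m$ from the forecast by subtracting $3mr$ from $\bar u$
and moving every $\bar x_j$ by $3mr$ away from $0$ (upwards if $\bar x_j=0$). On the cube
of radius $r$ around $w_m$, the ratio $|x_j|/u$ lies in
$[\psi_j((3m-1)r),\psi_j((3m+1)r)]$. For fixed $j$, these $k+1$ intervals are disjoint
and lie in an interval of length $1/2$. So at most one of them contains an integer.
Consequently one of the cubes meets none of the hyperplanes $x_j=nu$ with $j\leq k$ and
$n\in\integer$.

Apply Lemma~\ref{lem:steer} to the centre of this cube, with $\Gamma_2=(3k+3)r_0$. The
resulting point $(u,x)$ has $u>0$ and lies at distance at least $2100D\lambda\sqrt T$
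from all these hyperplanes. Its distance to the hyperplane $x_j=nu$ is
$|x_j-nu|/(1+|n|)$. Take $n$ nearest to $y_j$. Then $|x_j-nu|=u\mu_j$ and
$21D(1+|n|)\geq20D+|y_j|$, so $\tau\geq\lambda\sqrt T$. It follows that $\rho\leq\tau$ and
$\tau^2\geq3KT\geq Ka$, and~\eqref{eq:good} holds. Finally, either $\ell\leq0$ held in the
ready state, or now $\ell\geq T/2\geq a/100\geq\tau$ and the state is in $G_K$.

\smallskip
By the strong Markov property, the probability of reaching $G_K\cup\{\ell\leq0\}$ has a
positive lower bound that is valid for all starting states. By L\'evy's zero--one law,
this probability is $1$. The net follows the free process until $\life$ is emptied, and
then it reaches $\mathbf 0$. So it reaches $\{\mathbf 0\}\cup G_K$ almost surely, which is
(S3).\qed

\end{document}
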